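# HTIS: Differentially Private Importance Sampling with a Hidden Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentially private SGD has to know the scale of its gradients. DPIS, which samples records in proportion to their gradient norms, needs two measures of that scale: a clipping threshold and the sum of the clipped norms. It adapts them to the data by releasing noisy estimates. We ask whether either quantity has to be released at all.

We propose HTIS, which computes thresholds directly from the private norms in every iteration and never publishes them. When the norms are fresh, an exact threshold can be used at no privacy cost. When they are cached, as in DPIS, the same threshold leaks: an adversary can detect a record with advantage 0.9 while the usual accountant reports a loss tending to zero. We remove the leak by letting each record perturb its own copy of the threshold. The resulting mechanism has exactly the Rényi guarantee of the sampled Gaussian mechanism. For constant noise and oversampling multipliers, the perturbation adds a constant number of records to a batch, and we prove that no symmetric sampling rule can do with asymptotically fewer. We also prove a convergence bound that needs no estimate of the gradient scale.

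## 1 INTRODUCTION

DP-SGD [1] clips each gradient in a random batch at a threshold $C$ and adds Gaussian noise proportional to $C$. A good threshold depends on the gradient norms, which are private and change during training. Adaptive clipping [2] therefore spends part of the privacy budget on noisy statistics of these norms.

DPIS, due to Wei, Bao, Xiao and Yang [16], uses the norms for sampling as well. It selects a record with probability proportional to its clipped norm, so it also needs the sum $K$ of the clipped norms. It releases noisy estimates of $K$ and $C$ once per epoch. To avoid computing all gradients in every iteration, it caches the norm last seen for each record.

These estimates cost privacy and go out of date. Moreover, no mechanism with a finite Rényi guarantee can produce them accurately at all scales (Section 3.1). Yet the optimizer does not need to see them, since every gradient accepted by DPIS is rescaled to the same length. Up to a step size, $K$ and $C$ only decide *which* records are sampled, and the sample is secret. This raises a question: **can the sampler use the true $K$ and $C$, keep them hidden, and pay nothing for them?**

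There are two obstacles. First, a new record now changes the sampling probabilities of all other records. Second, those records remember when they were sampled, so the effect can accumulate in their caches.

We handle the first obstacle by choosing $C$ so that the total unused fraction of the clipping bound is a fixed number. A record that receives weight $w$ then changes all other weights by at most $1-w$ in total. The second obstacle is real, and we give an attack that exploits it. We overcome it by smoothing the threshold until the other weights change only by small *factors*. A record's effect on the others then costs no more than the record saves by being sampled less often.

The contributions of this paper are: (i) an exact, scale-invariant clipping rule with the sensitivity of fixed clipping (Theorem 3.2); (ii) HTIS, a cached importance sampler whose hidden threshold adds no Rényi privacy cost (Theorem 3.3); (iii) an attack showing that its smoothing has the optimal order in the sampling rate (Theorem 3.5); and (iv) a scale-free utility bound (Theorem 4.1).

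## 2 PRELIMINARIES

### 2.1 Differential Privacy

Two datasets are *neighbors* if one is obtained by adding a record to the other. For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln \mathbb E_Q[(dP/dQ)^\alpha]$.

*Definition 2.1 (RDP [12]).* A mechanism $\mathcal M$ satisfies $(\alpha,\tau)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\tau$ for all neighbors $D,D'$, in either order.

Fix a sampling rate $q$ and a noise multiplier $\sigma$. Let $\tau_\alpha$ be the larger of the two divergences of order $\alpha$ between $(1-q)\mathcal N(0,\sigma^2)+q\mathcal N(1,\sigma^2)$ and $\mathcal N(0,\sigma^2)$.

**Lemma 2.2 (Sampled Gaussian mechanism [13]).** *Let $V$ map batches to $\mathbb R^d$, with $\|V(\mathcal B\cup\{z\})-V(\mathcal B)\|\le1$ for all $\mathcal B$ and $z$. If $\mathcal B$ contains each record independently with probability $q$, then $V(\mathcal B)+\mathcal N(0,\sigma^2\mathbf I)$ satisfies $(\alpha,\tau_\alpha)$-RDP. The larger divergence is the one with the mixture as its first argument.*

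In particular, $\tau_2=\ln(1+q^2(e^{1/\sigma^2}-1))$, which is at most $2q^2/\sigma^2$ for $\sigma\ge1$. The *DP-SGD accountant* charges $T\tau_\alpha$ for $T$ iterations.

As in that analysis, the gradient $g_t(x)\in\mathbb R^d$ may be any function of the record $x$, the iteration $t$ and the earlier outputs.

### 2.2 Importance Sampling with Cached Norms

DPIS stores a norm $a_i$ for each of its $N$ records. Given a batch size $b$, an oversampling multiplier $k\ge1$ and a noisy sum $\tilde K$, put $q=bC/\tilde K$. An iteration *evaluates* record $i$ with probability $kqa_i/C$, which means that it computes the gradient $g_i$ and updates $a_i$. It then *accepts* or rejects the record, so that the overall acceptance probability is

$$q\cdot\min\{\|g_i\|,\,ka_i,\,C\}/C. \tag{1}$$

Up to a public factor, the output is the sum of the accepted unit vectors $g_i/\|g_i\|$ plus $\mathcal N(0,\sigma^2\mathbf I)$. In this notation, DPIS charges $\tau_\alpha$ per iteration, plus the cost of its noisy statistics. It recomputes the whole cache once per epoch of $N/b$ iterations.

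## 3 HTIS

### 3.1 Solution Overview

Hidden-threshold importance sampling (HTIS) keeps the two sampling stages and the cache of DPIS. It fixes $q$ publicly and solves for the threshold in secret. Section 3.2 defines the threshold, Section 3.3 adapts it to cached norms, and Section 3.4 shows that this adaptation is necessary.

**Why the threshold must stay hidden.** A standard packing argument rules out releasing it. Suppose that an $(\alpha,\tau)$-RDP mechanism, given $N$ gradients of a common norm $5^j$, estimates this norm within a factor of two with probability $1/2$, for every integer $j$. The success events $E_j$ are disjoint. Hölder's inequality gives $P(E)\le(e^\tau Q(E))^{1-1/\alpha}$ for neighboring output laws. Applying it $N$ times shows that, on the empty dataset, every $E_j$ has probability at least some positive constant independent of $j$. This is impossible.

### 3.2 An Exact Threshold

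For norms $a\in(0,\infty)^N$, define the *slack* of a threshold $C$ as

$$S(C)=\sum_{i=1}^N\max\{0,\,1-a_i/C\}.$$

It vanishes for $C\le\min_i a_i$, and then increases continuously and strictly towards $N$. For $0<\xi<N$, let $C(\xi)$ solve $S(C)=\xi$, and define the weights

$$u_i(\xi)=\min\{1,\,a_i/C(\xi)\}.$$

Put $u_i(\xi)=1$ for $\xi\le0$ and $u_i(\xi)=0$ for $\xi\ge N$. Each weight is nonincreasing in $\xi$, and is unchanged when all norms are multiplied by a constant. The total weight is $N-\xi$, truncated to $[0,N]$.

We handle zero norms by replacing them with a common positive number and letting it tend to zero. The inequalities of Lemma 3.1 survive this limit. We read $0/0$ as $0$.

Fix a public slack $r$, and put $m=N-r$ and $b=qm$. At $C=C(r)$, the sum of the clipped norms is $K=mC$, so

$$q\,u_i(r)=b\min\{a_i,C\}/K.$$

These are the ideal sampling probabilities of DPIS, with the true $K$. We call $u(r)$ the *exact weights*.

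**Lemma 3.1 (Adding a record).** *Let $u'$ denote the weights of $(a_1,\dots,a_N,a_z)$. For every real $\xi$,*

$$u_i(\xi)\le u_i'(\xi)\le u_i(\xi-1)\quad(i\le N), \tag{2}$$

$$u_z'(\xi)+\sum_{i\le N}\big(u_i'(\xi)-u_i(\xi)\big)\le1. \tag{3}$$

*Proof.* If $0<\xi<N+1$, the new record supplies slack $1-u_z'(\xi)$ and the old records supply the rest. Hence

$$u_i'(\xi)=u_i\big(\xi-1+u_z'(\xi)\big).$$

For other $\xi$, this identity holds by our conventions. Now (2) follows from monotonicity, and (3) follows because the total weight is 1-Lipschitz in $\xi$. ∎

This already answers our question for ordinary DP-SGD, where the norms are fresh.

**Theorem 3.2 (Fresh norms).** *For a batch $\mathcal B$, compute $u(r)$ from the current gradient norms in $\mathcal B$, and let*

$$V(\mathcal B)=\sum_{i\in\mathcal B}u_i(r)\,\frac{g_i}{\|g_i\|}.$$

*Then $\|V(\mathcal B\cup\{z\})-V(\mathcal B)\|\le1$. Hence $T$ iterations of the sampled Gaussian mechanism on $V$ satisfy $(\alpha,T\tau_\alpha)$-RDP for every $\alpha>1$.*

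*Proof.* By (2) and the triangle inequality, the change in $V$ is at most the left side of (3). Apply Lemma 2.2 and composition [12]. ∎

For $0<r<|\mathcal B|$, the vector $V(\mathcal B)$ is the sum of the gradients clipped at $C(r)$, divided by $C(r)$. The case $r=0$ normalizes every gradient.

### 3.3 Complete Algorithm

With cached norms, HTIS makes two changes. First, in every iteration each record uses its own random slack $r-\Delta X$, where $X$ is standard exponential. Second, a record with weight $u$ and norm ratio $\rho=\min\{\|g_i\|/a_i,\,k\}$ is accepted with overall probability $qf(u,\rho)$, where

$$f(u,\rho)=\min\{\rho u,\ (1+u)/2\}.$$

For $a_i\le C$, this is Equation (1) with the $C$ inside the minimum replaced by $(a_i+C)/2$. The change has no effect when the cache is accurate, since $f(u,1)=u$.

---

**Algorithm 1:** Model training with HTIS

**Input:** dataset $D$; public parameters $r,\Delta,q,k,\sigma,T$; learning rate $\eta$; floor $g_L\ge0$; a public epoch schedule.

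For $t=1,\dots,T$:

1. If an epoch begins, set $a_i\leftarrow\|g_t(x_i)\|$ for all $i$.
2. For each record $i$ independently, using the current cache $a$:
   - draw $X_i\sim\mathrm{Exp}(1)$ and set $u\leftarrow u_i(r-\Delta X_i)$;
   - with probability $kqu$, evaluate $g_i=g_t(x_i)$ and set $\rho_i\leftarrow\min\{\|g_i\|/a_i,\,k\}$;
   - if $i$ was evaluated, accept it with probability $f(u,\rho_i)/(ku)$.
3. For each evaluated record, set $a_i\leftarrow\max\{\rho_ia_i,\,g_L\}$.
4. Release $y_t=\sum_{i\text{ accepted}}g_i/\|g_i\|+\mathcal N(0,\sigma^2\mathbf I)$, and set $\theta_{t+1}\leftarrow\theta_t-\eta y_t$.

---

Write $w_i=\mathbb E\,u_i(r-\Delta X)$ for the averaged weights. We have $w_i\ge u_i(r)$, and the total weight is 1-Lipschitz in the slack. Therefore

$$\|w-u(r)\|_1\le\Delta. \tag{4}$$

With an accurate cache, the smoothing thus adds at most $q\Delta$ accepted records in expectation. Finding the thresholds takes $O(N\log N)$ scalar operations per iteration, by sorting and binary search. When $g_L=0$, multiplying all gradients by a positive constant leaves the output distribution unchanged.

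**Theorem 3.3 (Privacy cost of HTIS).** *Let $k\ge1$, $kq\le1/2$, $\alpha>1$, and*

$$\Delta\ \ge\ \max\Big\{8(\alpha+1),\ 5k\Big(\frac{\sigma^2}{q}+\frac{q\alpha^2}{2}\Big)\Big\}. \tag{5}$$

*Then Algorithm 1 satisfies $(\alpha,T\tau_\alpha)$-RDP for every $r$, $T$ and epoch schedule.*

The proof is in Section 4.1. The bound is what DPIS pays for its gradient releases alone. For $\sigma\ge1$, the choice $\Delta=16k\sigma^2/q$ covers all orders up to $\sigma/q$. As a numerical example, take $\sigma=1$, $k=3$, $q=0.02$ and $\alpha\le32$. Then $\Delta=904$ satisfies (5), and the batch grows by about 18 records at most, whatever its size.

### 3.4 Necessity of Smoothing

Theorem 3.2 suggests that $\Delta=0$ should suffice. In fact, every symmetric rule that stays too close to the exact weights fails.

*Definition 3.4 (Cached sampler).* A *cached sampler with distortion $\Delta$* replaces Step 2 as follows. It evaluates records independently with probabilities $kqW_i(a)$. Here $W(a)\in[0,1]^N$ is any permutation-equivariant function of the cache, possibly depending on $r,q,k,\sigma$, such that $\|W(a)-u(r)\|_1\le\Delta$ always holds. Evaluated records are accepted by independent coins. The acceptance probability is $1/k$ when $\|g_i\|=a_i>0$, and arbitrary otherwise. Epochs last at least $N/b$ iterations.

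By (4), HTIS with such epochs is a cached sampler with distortion $\Delta$.

**Theorem 3.5 (Attack through the cache).** *Let $\sigma\ge1$, $k\ge1$ and $kq(\Delta+2)\le1/100$. For every cached sampler with distortion $\Delta$, there are $r$, $T$ and two neighbor datasets, with gradients in $\mathbb R^2$, on which the laws of $(y_1,\dots,y_T)$ have total variation distance at least $0.9$, although*

$$T\tau_2=O\Big(\big(q(\Delta+2)/\sigma^2\big)^{2/3}\Big).$$

*The implied constant is absolute.*

The proof is in Section 5. By Pinsker's inequality, $(2,T\tau_2)$-RDP bounds the total variation distance by $\sqrt{T\tau_2/2}$. Combining Theorems 3.3 and 3.5 gives the following conclusion. **For fixed $k,\sigma\ge1$ and $q\to0$, the least distortion at which the DP-SGD accountant is valid for all orders up to $\sigma/q$ is $\Theta(1/q)$.** This corresponds to a constant number of records per batch.

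**Limitations.** The two bounds do not match in their dependence on $k$ and $\sigma$. The attack uses adversarial gradients with a very wide range of norms, and it does not apply to DPIS itself, which publishes its normalizer. Theorem 3.3 concerns Rényi accounting only. Choosing $r$ requires an approximate value of $N$; if $N$ is sensitive, this takes one noisy count, as in DPIS. We report no experiments.

## 4 THEORETICAL ANALYSIS

### 4.1 Privacy Analysis

We prove Theorem 3.3. Let $D'=D\cup\{z\}$ and $A=e^{(\alpha-1)\tau_\alpha}$.

**Reduction to one iteration.** In addition to the outputs, we reveal the *outcome* of every record of $D$ in every iteration: not evaluated, rejected or accepted. This can only increase the divergence. The enlarged history determines the caches and gradients of all records of $D$, in the same way under both datasets. Under $D'$, only $a_z$ remains hidden.

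Fix a history and a value of $a_z$. Let $L$ be the likelihood ratio of the next outcomes and output, under $D'$ against $D$. We will show that $L>0$ and

$$\mathbb E_D[L^\beta]\le A\qquad\text{for }\beta\in\{\alpha,\,1-\alpha\}. \tag{6}$$

Both powers are convex, so (6) still holds after $L$ is averaged over the conditional law of $a_z$. Conditioning on successive iterations then bounds both moments of the full likelihood ratio by $A^T$. These are the two directions of the theorem.

Subtract from $y_t$ the unit vectors of the accepted records of $D$. What remains is independent of their outcomes, which are also independent of each other. Hence $L=L_z\prod_{i\le N}L_i$ with independent factors. Let $w'$ be the averaged weights under $D'$, and put $s=1-w_z'$.

**Cost of the other records.** For any nondecreasing $\psi:[0,1]\to[0,\infty)$, Equation (2) gives

$$\mathbb E\,\psi(u_i(r-\Delta X))\le\mathbb E\,\psi(u_i'(r-\Delta X))\le e^{1/\Delta}\,\mathbb E\,\psi(u_i(r-\Delta X)). \tag{7}$$

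The second inequality holds because the density of $X+1/\Delta$ is at most $e^{1/\Delta}$ times that of $X$.

The function $f(\cdot,\rho_i)$ is nondecreasing, $k$-Lipschitz and zero at zero. Thus (7) applies both to $f(u,\rho_i)$ and to $ku-f(u,\rho_i)$. With $h=e^{1/\Delta}-1$, it shows that the probabilities of acceptance and of rejection are each multiplied by a factor in $[1,1+h]$.

The probability of not being evaluated is at least $1/2$, and it decreases by $\delta_i=kq(w_i'-w_i)\le h/2$. Therefore $|L_i-1|\le h$, and

$$\mathbb E(L_i-1)^2\le h\,\mathbb E|L_i-1|=2h\delta_i.$$

Both values of $\beta$ satisfy $\beta(\beta-1)=\alpha(\alpha-1)$ and $|\beta-2|\le\alpha+1$. Put $\Gamma=(1-h)^{-(\alpha+1)}$. Since $\mathbb EL_i=1$, Taylor's theorem gives $\mathbb EL_i^\beta\le1+2\binom\alpha2\Gamma h\delta_i$.

The assumption $\Delta\ge8(\alpha+1)>16$ implies $h\le1.04/\Delta$ and $\Gamma\le1.16$, so $\Gamma h\le5/(4\Delta)$. Averaging (3) gives $\sum_i\delta_i\le kqs$. Hence

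$$\prod_{i\le N}\mathbb EL_i^\beta\le\exp\Big(\frac s2\cdot\binom\alpha2\frac{5kq}{\Delta}\Big). \tag{8}$$

**Saving on the new record.** Record $z$ is accepted with probability $\vartheta q$, where $\vartheta\le(1+w_z')/2=1-s/2$. Let $Z$ be standard normal, and put

$$L_*=1-q+q\,e^{Z/\sigma-1/(2\sigma^2)}.$$

By the definition of $\tau_\alpha$, we have $\mathbb EL_*^\beta\le A$. Projecting onto the gradient of $z$ shows that $L_z$ is distributed as $1-\vartheta+\vartheta L_*$. By convexity,

$$\mathbb EL_z^\beta\le1+\vartheta(A-1)\le A\exp\Big(-\frac s2\Big(1-\frac1A\Big)\Big). \tag{9}$$

**The saving covers the cost.** We need a lower bound on $A$. For real $v$, Jensen's and Hölder's inequalities give

$$e^{v^2/2+vq/\sigma}\le e^{v^2/2}\big(1-q+qe^{v/\sigma}\big)=\mathbb E[L_*e^{vZ}]\le A^{1/\alpha}\,e^{\alpha v^2/(2(\alpha-1))}.$$

Taking $v=(\alpha-1)q/\sigma$ yields $\ln A\ge\binom\alpha2q^2/\sigma^2$. Since $A\ge1+\ln A$, it follows that

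$$1-\frac1A\ \ge\ \frac{\binom\alpha2q^2}{\sigma^2+\binom\alpha2q^2}\ \ge\ \binom\alpha2\frac{5kq}{\Delta},$$

where the last step uses (5). Multiplying (8) by (9) now proves (6). ∎

### 4.2 Utility Analysis

The optimizer never learns the threshold, so we check that it can still make progress. Let $F$ be the average of $N$ convex losses on a closed convex set of diameter $R$, with minimizer $\theta^*$. Run Algorithm 1 with subgradients, projecting each iterate onto the set. Let $\bar a_t$ be the mean cached norm used in iteration $t$, and let $\mu=q\sqrt T/\sigma$. For $\sigma\ge1$, this measures the privacy level, since $T\tau_2\le2\mu^2$.

**Theorem 4.1 (Scale-free convergence).** *Let $\ell>1$, $\ell\Delta\le m<N$ and $b=qm\ge1$. Suppose that in every iteration the cached norms are positive and satisfy*

$$\|g_t(x_i)\|\le ka_i\ \text{ for all } i,\qquad\Big(\frac1N\sum_ia_i^\ell\Big)^{1/\ell}\le\gamma\,\bar a_t.$$

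*With $\eta=R/\sqrt{T(6k^2b^2+d\sigma^2)}$,*

$$\mathbb E\,\frac1T\sum_{t=1}^T\frac{F(\theta_t)-F(\theta^*)}{\bar a_t}\le R\left[\frac{3k}{\sqrt T}+\frac{\sqrt d}{m\mu}+\frac Nm\Big(\frac{8k\gamma m}{N}\Big)^{\ell}\right].$$

*Proof.* Condition on the past and drop the index $t$. Let $\bar g$ be the mean subgradient, and put $\varphi=\langle\bar g,\theta-\theta^*\rangle/\bar a$. Then $0\le(F(\theta)-F(\theta^*))/\bar a\le\varphi\le kR$. For $\omega>0$, put

$$V_\omega=\sum_if\big(u_i(N-\omega),\rho_i\big)\frac{g_i}{\|g_i\|},$$

so that $\mathbb Ey=q\,\mathbb EV_{m+\Delta X}$. We claim that

$$\langle V_\omega,\theta-\theta^*\rangle\ge\omega\varphi-RN(4k\gamma\omega/N)^\ell. \tag{10}$$

Suppose first that $N(2\gamma\omega/N)^\ell\le\omega$. Then $\omega<N$, because $\gamma\ge1$. The threshold $C$ with total weight $\omega$ is at most $N\bar a/\omega$. It is also at least $N\bar a/(2\omega)$: since $\min\{1,v\}\ge v-v^\ell$, the total weight at that value is at least $2\omega-N(2\gamma\omega/N)^\ell\ge\omega$.

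A record with $a_i\le C/(2k)$ contributes exactly $g_i/C$ to $V_\omega$. Any other record's contribution differs from $g_i/C$ by at most $ka_i/C\le(2ka_i/C)^\ell$. Hence $\|V_\omega-N\bar g/C\|\le N(4k\gamma\omega/N)^\ell$, and (10) follows.

Suppose instead that $N(2\gamma\omega/N)^\ell>\omega$. Then the error term in (10) exceeds $2k\omega R$. The claim follows from $\|V_\omega\|\le k\omega$ and $\varphi\le kR$.

Minkowski's inequality gives $\mathbb E(m+\Delta X)^\ell\le(m+\ell\Delta)^\ell\le(2m)^\ell$. Therefore

$$\mathbb E\langle y,\theta-\theta^*\rangle\ge b\varphi-qRN(8k\gamma m/N)^\ell.$$

Records are accepted independently, and at most $2kb$ are accepted in expectation, so $\mathbb E\|y\|^2\le6k^2b^2+d\sigma^2$. Telescoping $\|\theta_t-\theta^*\|^2$ gives

$$\mathbb E\,\frac1T\sum_t\langle y_t,\theta_t-\theta^*\rangle\le R\sqrt{(6k^2b^2+d\sigma^2)/T}.$$

Combine the last two displays and divide by $b$. ∎

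Suppose that $m=\frac N{8k\gamma}\big(\sqrt d/(N\mu)\big)^{1/\ell}$ meets the hypotheses and that $\bar a_t\le G$ throughout. Then the average iterate has expected excess loss at most

$$kRG\left[\frac3{\sqrt T}+16\gamma\Big(\frac{\sqrt d}{N\mu}\Big)^{1-1/\ell}\right].$$

The second term has the dependence on $d$, $N$ and $\mu$ known for heavy-tailed gradients when the algorithm is told a moment bound [3]. Our hypotheses differ from those in [3], and our parameters involve neither $G$ nor a range containing it.

## 5 ATTACK ON CACHED SAMPLERS

We prove Theorem 3.5. Extra records leave extra sampling weight to a pool of other records. The pool's caches count how many of its members were evaluated, and the adversary later reads this count from the gradients.

### 5.1 Datasets and Parameters

Put $M=\lceil\Delta\rceil+1$, $p=kq$ and $\lambda=pM\le1/100$. Let $\kappa$ be a sufficiently large absolute constant. Choose an integer $T_0$ such that $\Lambda=pT_0$ lies in $[\Lambda_0,2\Lambda_0]$, where

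$$\Lambda_0=\kappa\max\{kM,\ (k\sigma^2/q)^{1/3}\}.$$

Let $n=\lceil1400\Lambda M\rceil$. The run has one initial iteration followed by three phases of $T_0$ iterations each, so $T=3T_0+1$.

For each integer $j\in[2M,6M]$, the dataset $D_j$ contains the records below. The last three columns give their gradient norms.

| Records | Number | Direction | Initially | Phase 1 | Phases 2 and 3 |
|---|---|---|---|---|---|
| Blockers | $2n$ | $e_2$ | $1$ | $1$ | $\varepsilon^2$ |
| Pool | $n$ | $e_1$ | $\varepsilon$ | $\varepsilon^4$ | $\varepsilon$ |
| Fillers | $n_0+j$ | $e_2$ | $\varepsilon^4$ | $\varepsilon^4$ | $\varepsilon^4$ |

Set $r=n+n_0$, so that the exact weights sum to $2n+j$. Take $n_0$ large enough that $N/b>T$, which keeps the run inside one epoch. Then take $\varepsilon\le\min\{1/N,k^{-T}\}$ for all these datasets. If $g_L>0$, multiply all norms by a constant so that the floor is never active.

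Call a pool record *dead* once it has been evaluated in Phase 1, and *live* otherwise. At all times, the caches fall into four ordered groups:

1. high blockers, at $1$;
2. live records, at $\varepsilon$;
3. low blockers, at $\varepsilon^2$;
4. dead records and fillers, at most $k^T\varepsilon^4\le\varepsilon^3$.

The *greedy allocation* distributes the total weight $2n+j$ to these groups in order, giving at most one unit per record. If a record has exact weight below one, then every record in a lower group has exact weight below $\varepsilon$. So each union of top groups has exact weight at most its greedy weight, and at least its greedy weight minus $N\varepsilon\le1$. Consequently:

$$\text{the total }W\text{-weight of each group is within }M\text{ of its greedy weight.} \tag{11}$$

### 5.2 Storing the Count

Fix $j$, and let $J_t$ be the number of dead records after $t$ iterations of Phase 1. This number determines the multiset of caches. By equivariance, $J_t$ is a Markov chain whose increment $Y$ is binomial. By (11), the mean of $Y$ is always at most $p(j+M)\le7\lambda$. While $J_t<n/2$, it is also at least $p(j-M)\ge\lambda$.

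The drift may depend irregularly on the state, so we change coordinates to make it constant. Define $\psi(i)=1/\lambda$ for integers $i\ge n/2$. For $i<n/2$, define $\psi(i)$ by downward recursion from

$$\sum_{l\ge0}\Pr[Y>l\mid J_t=i]\ \psi(i+l)=1.$$

In these states, $\lambda/2\le\Pr[Y>0]\le7\lambda$ and

$$\sum_{l\ge1}\Pr[Y>l]\le\mathbb E\binom Y2\le\frac{49\lambda^2}2.$$

Since $49\lambda\le1/2$, induction gives $1/(14\lambda)\le\psi(i)\le2/\lambda$.

Let $\Phi$ be the piecewise linear function with $\Phi(0)=0$ and slope $\psi(i)$ on $[i,i+1]$. Then $\Phi(J_t)-t$, stopped when $J_t\ge n/2$, is a martingale. Its increments have variance at most $(2/\lambda)^2\,\mathbb EY^2\le56/\lambda$.

Write $J=J_{T_0}$ and $\nu_j=\Phi^{-1}(T_0)$. Since $\mathbb EJ\le7\Lambda M$, Markov's inequality gives $\Pr[J\ge n/2]\le0.01$. Together with Chebyshev's inequality, this shows that with probability at least $0.98$,

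$$J<n/2\quad\text{and}\quad|J-\nu_j|\le140\sqrt{56\Lambda M}\le\Lambda/100. \tag{12}$$

We next locate $\nu_j$. The difference between $J$ and the sum of the conditional means of its increments has mean zero and variance at most $7\Lambda M$. It is therefore at most $\Lambda/100$ in absolute value with probability $0.99$. On the event $J<n/2$, that sum lies within $\Lambda M$ of $\Lambda j$. Combining these facts with (12) yields

$$|\nu_j-\Lambda j|\le\Lambda M+\Lambda/50.$$

Hence $\nu_{6M}-\nu_{2M}\ge\Lambda M$, and some $j$ satisfies

$$\nu_{j+1}-\nu_j\ge\Lambda/4. \tag{13}$$

### 5.3 Reading the Count

**Phase 2.** Let $U_t$ be the number of high blockers. By (11), $\mathbb E[U_{t+1}\mid\text{past}]\le U_t-p(U_t-M)$. At the end of the phase, $\mathbb EU\le M+2ne^{-\Lambda}$, so $U\le n$ with probability at least $0.99$. The set of live records does not change after Phase 1.

**Phase 3.** Suppose that $J<n/2$ and $U\le n$. The greedy allocation now gives weight $n-J$ to the live records and zero to the bottom group. A live record has an accurate cache, so it is accepted with probability $qW_i$. A dead record is accepted with probability at most $pW_i$.

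By (11), the first coordinate of each output has conditional mean within $pM$ of $q(n-J)$. Its conditional variance is at most $qn+pM+\sigma^2$. The adversary computes

$$\hat J=n-\frac1{qT_0}\sum_{t\in\text{Phase 3}}\langle y_t,e_1\rangle.$$

The error $\hat J-J$ is a term of size at most $kM\le\Lambda/\kappa$, plus a martingale sum with variance at most

$$\frac{qn+pM+\sigma^2}{q^2T_0}\le1402\,kM+\frac{k\sigma^2}{q\Lambda}\le\frac{1402\Lambda}{\kappa}+\frac{\Lambda^2}{\kappa^3}.$$

For large $\kappa$, Chebyshev's inequality gives $|\hat J-J|\le\Lambda/100$ with probability at least $0.99$.

**The test.** On every $D_j$, we have shown that $|\hat J-\nu_j|\le\Lambda/50$ with probability at least $0.96$. For the neighbors $D_j$ and $D_{j+1}$ in (13), these two events are disjoint. Their output laws therefore have total variation distance at least $0.92$. Meanwhile, the accountant reports

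$$T\tau_2\le\frac{8T_0q^2}{\sigma^2}=\frac{8\Lambda q}{k\sigma^2}\le16\kappa\Big(\frac{qM}{\sigma^2}\Big)^{2/3}.$$

Since $M\le\Delta+2$, this proves Theorem 3.5. ∎

The detected record is a filler. Its gradient is orthogonal to the only coordinate that the adversary examines, so the attack uses nothing but its effect on the other records.

## 6 RELATED WORK

Adaptive clipping [2] and DPIS [16] adjust their thresholds through noisy releases. A threshold can also be computed at no cost from earlier outputs [14], but it then cannot use the current private norms. Automatic clipping [5] removes the threshold by normalizing every gradient. Theorem 3.2 has the same sensitivity and preserves the relative sizes of all gradients below the threshold.

Bun et al. [7] show that data-dependent sampling designs can degrade privacy. Fay, Mair and Sjölund [10] analyze importance sampling in which a record's probability depends only on that record. In HTIS, each probability depends on all records and on their secret sampling histories.

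The closest techniques come from boosting. Our exact weights are the capped scaling of Barak, Hardt and Kale [4]. Its stability in $\ell_1$ is used for private linear programming [11] and private boosting [6]. Lemma 3.1 and Theorem 3.2 refine that idea by fixing the slack, which gives sensitivity one under insertion. Bun, Carmosino and Sorrell [6] deliberately make their weights stateless, whereas Dwork, Rothblum and Vadhan [9] privatize their auxiliary state. Leakage through state carried between iterations has also been studied for mixed-precision training [15].

Revealing the other records' samples is a standard proof device [13], and shifting a noisy threshold, as in (7), is familiar from the sparse vector technique [8]. To our knowledge, the cancellation between (8) and (9) and the lower bound for cached samplers are new.

## 7 CONCLUSION

Private importance sampling does not need to release its normalizer or its clipping threshold. With fresh norms, an exact hidden threshold has the sensitivity of a fixed one. With cached norms, it can reveal a record through the sampling history of the others. For constant $k$ and $\sigma$, smoothing by a constant number of records per batch is necessary and sufficient to restore the DP-SGD accountant. The optimal dependence on $k$ and $\sigma$, and the accuracy of HTIS on deep networks, remain open.
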